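\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}

\title{Polyak's Inequality without the Optimal Value\\ by Subspace Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subspace Adaptation is a learning-rate-free method for minimizing convex $G$-Lipschitz functions whose errors are square-summable. After a number of steps polylogarithmic in the unknown distance $D$ to a solution, the squared errors of \emph{all} remaining steps add up to at most $(1+o(1))G^2D^2$, in any dimension. This is the guarantee of the Polyak step size, with its optimal constant, but the method is not told the optimal value, $D$ or $G$. It uses one subgradient per step, and no function values or line searches. Rates of order $DG/\sqrt n$ allow the sum to diverge, and we show that it does diverge for D-Adaptation on a one-dimensional problem.
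\end{abstract}

\section{Introduction}

Let $f$ be a convex $G$-Lipschitz function on a real Hilbert space $\mathcal H$, for example $\R^p$. The task is to solve
\[
\min_{x\in\mathcal H} f(x)
\]
from a starting point $x_0$, given access to subgradients. We assume that a minimizer $x_*$ exists, and write $f_*=f(x_*)$ and $D=\|x_0-x_*\|$. The best error that can be guaranteed after $n$ steps, independently of the dimension, is of order $DG/\sqrt n$ \citep{ny}. The D-Adaptation method of \citet{dadapt} attains this order as $n\to\infty$ on each fixed function, without knowing $D$.

These two statements measure different things. The upper bound follows one function for all time, whereas the lower bound picks a new function for each $n$. On a fixed function, more is possible if $f_*$ is known. The step of \citet{polyak},
\[
x_{k+1}=x_k-\frac{f(x_k)-f_*}{\|g_k\|^2}\,g_k,\qquad g_k\in\partial f(x_k),
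\]
satisfies
\begin{equation}\label{eq:polyak}
\sum_{n=0}^\infty\bigl(f(x_n)-f_*\bigr)^2\le G^2D^2 .
\end{equation}
A rate of $DG/\sqrt n$ permits a total squared error of order $G^2D^2$ between steps $n$ and $2n$, for every $n$. Inequality \eqref{eq:polyak} permits that amount once, over the entire run. Even a rate of $o(1/\sqrt n)$ does not make the sum finite.

This raises a question: does \eqref{eq:polyak} depend on knowing $f_*$, or can a learning-rate-free method satisfy it too? Estimating $D$ does not settle the matter. The step size behind \eqref{eq:polyak} is proportional to the current error, which can be smaller than $DG/\sqrt n$ by any factor, and that factor changes during the run.

We show that $f_*$ is not needed. The outputs $\hat x_n$ of Algorithm~\ref{alg:main} satisfy
\[
\sum_{n\ge N}\bigl(f(\hat x_n)-f_*\bigr)^2\le\Bigl(1+\mathcal O\Bigl(\frac1{\log N}\Bigr)\Bigr)G^2D^2
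\]
as soon as $N$ exceeds a polylogarithm of $D/d_0$, where $d_0\le D$ is an initial scale. The threshold and the constants do not depend on $f$ in any other way, nor on the dimension. Neither the exponent $2$ nor the leading constant $1$ can be improved, even when $f_*$ is known. We know of no earlier method with a dimension-free bound on this sum that uses only first-order oracle calls and is not given $f_*$, even if it is given $D$ and $G$.

\begin{algorithm}[t]
\caption{Subspace Adaptation}\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} $x_0$, $d_0>0$
\STATE $V_1=\{0\}$, $\bar x_0=x_0$
\FOR{blocks $j=1,2,\dots$}
  \STATE $T=T_j=\lceil\exp\sqrt j\,\rceil$, \quad $\kappa=T^{-2/5}$, \quad $c=T^{-7/10}$, \quad $m=\dim V_j$
  \STATE Let the $m$ columns of $Q$ be an orthonormal basis of $V_j$
  \STATE $y_0=x_0$, \quad $S_0=[\,Q,\ 0\,]$, \quad $H_0=0\in\R^{m+1}$
  \FOR{$k=0$ {\bfseries to} $T-1$}
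    \STATE $\theta_k=d_0\sinh(\|H_k\|)\,H_k/\|H_k\|$ \quad ($\theta_k=0$ if $H_k=0$)
    \STATE $x_k=y_k-S_k\theta_k$
    \STATE $g_k\in\partial f(x_k)$; if $g_k=0$, stop and output $x_k$ from now on
    \STATE $u_k=g_k/\|g_k\|$, \quad $h_k=S_k^\top u_k$
    \STATE $H_{k+1}=H_k+\kappa h_k$
    \STATE $S_{k+1}=S_k+u_k\bigl(e_{m+1}/\sqrt T-c\,h_k\bigr)^\top$
    \STATE $y_{k+1}=y_k-c\,\ip{h_k}{\theta_k}\,u_k$
  \ENDFOR
  \STATE $\bar x_j=\sum_{k<T}\|g_k\|^{-1}x_k\Big/\sum_{k<T}\|g_k\|^{-1}$
  \STATE $V_{j+1}=$ the span of $y_T-x_0$ and the columns of $S_T$
\ENDFOR
\STATE {\bfseries Output} after $n$ subgradient calls: $\hat x_n=\bar x_j$, where $j$ is the number of completed blocks
\end{algorithmic}
\end{algorithm}

\section{Algorithm}

The method runs in blocks of slowly growing length, and passes a low-dimensional subspace from each block to the next. In Algorithm~\ref{alg:main}, $e_{m+1}$ is the last coordinate vector of $\R^{m+1}$, the matrix $S_k$ has $m+1$ columns in $\mathcal H$, and $S_k^\top u$ lists their inner products with $u$. The index $k$ restarts in each block. Since $\dim V_j\le 2(j-1)$, the method stores $\mathcal O(\log^2n)$ vectors at step $n$, and performs an amortized $\mathcal O(\log^2 n)$ vector operations per step.

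Consider a block of length $T$ with average $\bar x$, and define
\begin{equation}\label{eq:R}
r_k=\ip{u_k}{x_k-x_*},\qquad R=\frac1{\sqrt T}\sum_{k<T}r_k .
\end{equation}
Convexity gives $r_k\ge(f(x_k)-f_*)/\|g_k\|\ge0$. By Jensen's inequality and $\|g_k\|\le G$,
\begin{equation}\label{eq:jensen}
T\bigl(f(\bar x)-f_*\bigr)^2\le G^2R^2 .
\end{equation}
We therefore want the values $R^2$ of all blocks to add up to about $D^2$.

Plain steps $x_{k+1}=x_k-\eta u_k$ satisfy the identity
\begin{equation}\label{eq:plain}
2\eta\sqrt T\,R=\|x_0-x_*\|^2-\|x_T-x_*\|^2+T\eta^2 .
\end{equation}
The textbook analysis discards the negative term. D-Adaptation keeps it and extracts a number from it, namely a lower bound on $D$. We extract a subspace. For a finite-dimensional subspace $V$, let
\[
\rho(V)=\operatorname{dist}(x_*,\,x_0+V)\le D .
\]
Suppose that we could start the plain steps at the point of $x_0+V$ nearest to $x_*$, and use a step size with $\eta=R/\sqrt T$, which is a Polyak step averaged over the block. If $x_0+V^+$ contains the final iterate, then \eqref{eq:plain} would give
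\begin{equation}\label{eq:ideal}
R^2\le\rho(V)^2-\rho(V^+)^2 ,
\end{equation}
and this telescopes over blocks.

This ideal run depends on $m+1$ unknown numbers: $m=\dim V$ coordinates for its starting point, and its step size. Algorithm~\ref{alg:main} tracks every choice $\tau\in\R^{m+1}$ of these numbers at once, through the \emph{virtual iterates}
\[
z_k=y_k-S_k\tau .
\]
Substituting the updates of $y_k$ and $S_k$ shows that
\begin{equation}\label{eq:virtual}
z_{k+1}=z_k-(\eta+c\,a_k)\,u_k,\qquad
\eta=\frac{\tau_{m+1}}{\sqrt T},\qquad
a_k=\ip{h_k}{\theta_k-\tau}=\ip{u_k}{z_k-x_k}.
\end{equation}
Each virtual run thus uses the subgradient taken at the real iterate $x_k$, and $a_k$ measures the mismatch. The sum $-\sum_ka_k$ is the regret of the guesses $\theta_k$ against $\tau$ in an online linear problem of dimension $m+1$. The update of $\theta_k$ keeps this regret well below $D\sqrt T$, so \eqref{eq:ideal} holds up to a summable error.

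\begin{theorem}\label{thm:asym}
Let $f$ be convex and Lipschitz with a minimizer. For every $x_0$ and every $d_0>0$, the outputs of Algorithm~\ref{alg:main} satisfy
\[
\sum_{n=0}^\infty\bigl(f(\hat x_n)-f_*\bigr)^2<\infty .
\]
\end{theorem}

The next theorem bounds the sum uniformly over the function class.

\begin{theorem}\label{thm:nonasym}
There is an absolute constant $C$ with the following property. If $f$ is convex and $G$-Lipschitz, $d_0\le D$, and $N\ge C\,(1+\log(D/d_0))^{11}$, then the outputs of Algorithm~\ref{alg:main} satisfy
\[
\sum_{n\ge N}\bigl(f(\hat x_n)-f_*\bigr)^2\le\Bigl(1+\frac C{\log N}\Bigr)G^2D^2 .
\]
\end{theorem}

The threshold has to grow with $D/d_0$. Run any deterministic method on $x\mapsto-x$ from $x_0=0$, and fix $M$. The first $M$ queries and outputs lie in a bounded interval. For large $D$ they are therefore the same on $f(x)=|x-D|-D$, where each of these outputs has error at least $D/2$.

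The outputs need not improve monotonically. Keeping the best one costs one function value per block, and gives the following.

\begin{corollary}\label{cor:best}
Let $\varepsilon_n=\min_{i\le n}f(\hat x_i)-f_*$. In the setting of Theorem~\ref{thm:asym}, $\varepsilon_n=o(1/\sqrt n)$ and $\liminf_n\sqrt{n\log n}\,\varepsilon_n=0$. For an absolute constant $C'$, if $d_0\le D$ and $N\ge C'(1+\log(D/d_0))^{12}$, then
\[
N\varepsilon_N^2+\sum_{n\ge N}\varepsilon_n^2\le\Bigl(1+\frac{C'}{\log N}\Bigr)G^2D^2 .
\]
\end{corollary}

The first term on the left alone gives the worst-case rate. The second says that if an instance is nearly worst-case at step $N$, then all later squared errors together are a small fraction of $G^2D^2$.

\subsection{Why the Correction Term?}

With $c=0$, the virtual runs \eqref{eq:virtual} would take ordinary steps. The hyper-gradients $h_k$ could then have norm at least $1$ throughout the block, as they do when all subgradients lie in $V$. The regret bound for learning $\tau$ would be of order $D\sqrt T$, and every block would again cost a multiple of $D^2$.

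With $c>0$, each step multiplies $S_k$ by $I-c\,u_ku_k^\top$ before adding the new subgradient. This contracts the family of virtual iterates toward $x_k$ in the direction just observed. A large hyper-gradient uses up part of the Frobenius norm of $S_k$, and we will show that in long blocks
\[
\sum_{k<T}\|h_k\|^2\le\frac{m+2}{c}=(m+2)\,T^{7/10}.
\]
The price is that the virtual step sizes change from $\eta$ to $\eta+ca_k$. These step sizes multiply the numbers $r_k$, which are all nonnegative, so a uniformly small change in the step sizes has a small effect on the total.

\section{Polyak Steps by Line Search}

If exact line searches are available, the idea of tracking all candidate runs takes a simpler form. For a given sequence of subgradients and function values, the Polyak iterate is an affine function of the guess $\phi$ for $f_*$. The candidates therefore form a line, and we can search along it. Starting from $p_0=x_0$ and $s_0=0$, let
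\begin{equation}\label{eq:ls}
\begin{aligned}
x_k&\in\operatorname*{arg\,min}\{f(x):x=p_k+\phi s_k,\ \phi\in\R\},&
g_k&\in\partial f(x_k)\ \text{ with }\ip{g_k}{s_k}=0,\\
p_{k+1}&=p_k-\frac{f(x_k)}{\|g_k\|^2}\,g_k,&
s_{k+1}&=s_k+\frac{g_k}{\|g_k\|^2}.
\end{aligned}
\end{equation}
We assume that each minimum is attained. A subgradient orthogonal to the line then exists, and as in \citet{ssep} we assume that the search returns one. The method stops if $g_k=0$.

\begin{theorem}\label{thm:ls}
The iterates \eqref{eq:ls} satisfy $\sum_k(f(x_k)-f_*)^2/\|g_k\|^2\le D^2$, where the sum is over the steps with $g_k\ne0$. In particular, they satisfy \eqref{eq:polyak}.
\end{theorem}

This variant has no initial phase and no loss in the constant. It does not give a bound per oracle call, because a line search takes more calls as the required accuracy grows.

\section{Discussion}

\subsection{All schedules at once}

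With a fixed schedule $(\eta_n)$, the errors $\Delta_n$ of the subgradient method obey $2\sum\eta_n\Delta_n\le D^2+G^2\sum\eta_n^2$. Each schedule needs its own run. Since $2\eta\Delta\le\Delta^2/G^2+G^2\eta^2$, Theorem~\ref{thm:nonasym} gives
\[
2\sum_{n\ge N}\eta_n\bigl(f(\hat x_n)-f_*\bigr)\le\Bigl(1+\frac C{\log N}\Bigr)D^2+G^2\sum_{n\ge N}\eta_n^2
\]
for a single run and all nonnegative sequences $(\eta_n)$, including those chosen in hindsight.

\subsection{Tightness}

The classical resisting oracle \citep{ny,kelley}, with decreasing offsets, shows that any monotone error curve allowed by \eqref{eq:polyak} can be forced.

\begin{proposition}\label{prop:lower}
Let $\beta_0\ge\beta_1\ge\dots\ge0$ satisfy $\sum_n\beta_n^2=G^2D^2$, and let $\mathcal H$ be infinite-dimensional. Consider any deterministic method that observes values and subgradients and knows $G$, $D$ and $f_*$. There is a convex $G$-Lipschitz function, whose nearest minimizer is at distance $D$ from $x_0$, and a subgradient oracle for it, such that the output after $n$ calls has error at least $\beta_n$ for every $n\ge0$.
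\end{proposition}

Take $\beta_n=GD/\sqrt M$ for $n<M$ and $\beta_n=0$ afterwards. Letting $M\to\infty$ shows that the factor multiplying $G^2D^2$ in Theorem~\ref{thm:nonasym} cannot be less than $1$ for any $N$. Taking $\beta_n$ proportional to $1/(\sqrt{n+2}\,\log(n+2))$ shows that Theorem~\ref{thm:asym} fails for every exponent below $2$.

\subsection{The errors of D-Adaptation}

The absence of such a bound for D-Adaptation is a property of the method, and not of its analysis.

\begin{proposition}\label{prop:dadapt}
Let $f(x)=\max(x,-3x)$ on $\R$, with subgradient $1$ at the origin, and let $x_0=1$ and $0<d_0\le1$. The points $\hat x_n$ returned by Dual Averaging with D-Adaptation \citep[Algorithm~1]{dadapt} satisfy
\[
\liminf_{n\to\infty}\sqrt n\,\bigl(f(\hat x_n)-f_*\bigr)\ge d_0/\sqrt3 .
\]
In particular, their squared errors have an infinite sum.
\end{proposition}

\subsection{Limitations}

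Theorems~\ref{thm:asym} and~\ref{thm:nonasym} are results about oracle complexity. We chose the exponents in Algorithm~\ref{alg:main} to keep the proof short, and the resulting constant $C$ is far too large to say anything about runs of practical length. We report no experiments.

The proof uses $r_k\ge0$ at every step, so it requires exact subgradients. With stochastic gradients, not knowing $D$ already costs an unbounded factor in the worst-case rate \citep{poa}. We do not know whether square-summability is possible in that setting.

\section{Related Work}

We group earlier methods by the information they use and the kind of bound they give.

\subsection{Polyak steps with an estimated target}

Inequality \eqref{eq:polyak} is classical \citep{polyak}. Many schemes replace $f_*$ by a moving estimate, for example those of \citet{goffin} and \citet{twin}. \citet{hazan} start from a lower bound on $f_*$ and use restarts, at the cost of a logarithmic factor. \citet{kunstner} observe that the existing estimation schemes do not preserve the rate of the Polyak step. They avoid estimation for problems that admit a primal-dual reformulation with optimal value zero. Algorithm~\ref{alg:main} needs no such structure.

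\subsection{Adapting to the distance}

At a finite horizon, D-Adaptation is within a factor $\log(D/d_0)$ of the rate $DG/\sqrt n$. Prodigy \citep{prodigy} reduces this factor to its square root, and the bisection method of \citet{bisection} makes it doubly logarithmic. Using function values, the bundle-level method of \citet{blw} has complexity $\mathcal O(G^2D^2/\epsilon^2)$ for accuracy $\epsilon$ without knowing the problem parameters, and it also adapts to growth and smoothness. These results bound the error at each horizon separately, and the squares of the bounds have a divergent sum.

\subsection{Rates on a fixed function}

For smooth objectives, summability arguments improve the worst-case rates of gradient descent and its accelerated version to little-$o$ rates \citep{leewright,attouch}. The closest work in the Lipschitz case is that of \citet{hinderjiang}. They give a parameter-free method with error $o(1/\sqrt n)$, even for stochastic gradients, by a compactness argument in finite dimension. They also show that in Hilbert space no prescribed faster rate holds on every instance. For exact subgradients, Corollary~\ref{cor:best} removes the restriction on the dimension and strengthens the little-$o$ rate to a uniform bound on the sum of squares.

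\subsection{Exact line searches}

\citet{ssep} obtain the optimal worst-case rate with one exact line search per step and no problem parameters. Theorem~\ref{thm:ls} rests on their principle that orthogonality from an exact search can stand in for an unknown coefficient. Here the coefficient is $f_*$. For the role of the final-distance term of \eqref{eq:plain} in general fixed-step methods, see \citet{grimmerwang}.

\subsection{Online learning of step sizes}

The components of Algorithm~\ref{alg:main} have several precedents. Step sizes are learned from hyper-gradients by \citet{baydin}, and a scale is learned by a separate online algorithm by \citet{cutkosky}. Our update of $\theta_k$ is a radial form of the hyperbolic-entropy update of \citet{ghai}. The correction in \eqref{eq:virtual} is a gradient step on a quadratic surrogate centered at the played point, as in MetaGrad \citep{metagrad}. \citet{sakaue} combine such surrogates with nonnegative linearized regret to get logarithmic regret in fixed dimension. The rank-one contraction of $S_k$ resembles space dilation \citep{shor}. What we add is to apply these tools only to a small affine family of runs, at lower-order cost, and to hand that family to the next block so that \eqref{eq:ideal} telescopes.

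\section{Conclusion}

On a fixed convex Lipschitz function, a learning-rate-free method can do better than the worst-case rate at each step. After a polylogarithmic number of steps, it can match the bound on total squared error that the Polyak step obtains from the optimal value, up to a factor $1+o(1)$. Achieving this with a constant number of stored vectors and a practical initial phase remains open.

\appendix

\section{Core Theory}

We first analyze one completed block of Algorithm~\ref{alg:main}. It has length $T$, receives a subspace $V$ of dimension $m$, and returns a subspace $V^+$. We do not assume that $d_0\le D$. Put
\[
B=\max(D,d_0),\qquad \lambda=T^{1/10},\qquad d_k=d_0\cosh\|H_k\| .
\]
The parameters of the block satisfy
\begin{equation}\label{eq:params}
\kappa=\lambda^{-4},\qquad c=\lambda^{-7}\le1,\qquad \kappa\sqrt T=\lambda,\qquad \frac{\kappa^2}{c}=\frac1\lambda,\qquad c\sqrt T=\frac1{\lambda^2}.
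\end{equation}
Since $\sinh t\le\cosh t$ and $\exp t\le2\cosh t$, we also have
\begin{equation}\label{eq:dk}
\|\theta_k\|\le d_k,\qquad \|H_k\|\le\log(2d_k/d_0).
\end{equation}
The quantities $r_k$ and $R$ are defined in \eqref{eq:R}. For $\tau\in\R^{m+1}$ we write $z_k=y_k-S_k\tau$, and define $\eta$ and $a_k$ as in \eqref{eq:virtual}. The run does not depend on $\tau$, so $\tau$ may be chosen after seeing the whole block.

\begin{lemma}\label{lem:virtual}
For every $\tau\in\R^{m+1}$ and $K\le T$,
\[
\|z_K-x_*\|^2\le\|z_0-x_*\|^2+\tau_{m+1}^2-2\sum_{k<K}(\eta+ca_k)\,r_k-2(1-c)\,\eta\sum_{k<K}a_k .
\]
\end{lemma}

\begin{proof}
The updates of $y_k$ and $S_k$ give
\[
z_{k+1}-z_k=-c\ip{h_k}{\theta_k}u_k-\bigl(\eta-c\ip{h_k}{\tau}\bigr)u_k=-(\eta+ca_k)u_k .
\]
Moreover $z_k-x_k=S_k(\theta_k-\tau)$, so $\ip{u_k}{z_k-x_*}=a_k+r_k$. Using $\|u_k\|=1$,
\begin{align*}
\|z_{k+1}-x_*\|^2-\|z_k-x_*\|^2
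&=-2(\eta+ca_k)(a_k+r_k)+(\eta+ca_k)^2\\
&=\eta^2-2(\eta+ca_k)r_k-2(1-c)\eta a_k-c(2-c)a_k^2 .
\end{align*}
Drop the last term, sum over $k<K$, and use $K\eta^2\le\tau_{m+1}^2$.
\end{proof}

\begin{lemma}\label{lem:energy}
Let $\|S\|_F^2$ be the sum of the squared norms of the columns of $S$. For every $K\le T$,
\[
\|S_K\|_F^2+c\sum_{k<K}\|h_k\|^2\le m+1+\frac{2\|H_K\|}{\lambda}.
\]
\end{lemma}

\begin{proof}
Write $w=e_{m+1}/\sqrt T-ch_k$, so that $S_{k+1}=S_k+u_kw^\top$. Then
\[
\|S_{k+1}\|_F^2-\|S_k\|_F^2=2\ip{h_k}{w}+\|w\|^2
=\frac1T+\frac{2(1-c)}{\sqrt T}\ip{h_k}{e_{m+1}}-c(2-c)\|h_k\|^2 .
\]
Sum over $k<K$. The claim follows from $\|S_0\|_F^2=m$, $\sum_{k<K}h_k=H_K/\kappa$, $\kappa\sqrt T=\lambda$ and $0<c\le1$.
\end{proof}

\begin{lemma}\label{lem:regret}
Let $K\le T$, and suppose that $\kappa\|h_k\|\le1/2$ for all $k<K$. Then for every $\tau$,
\[
\kappa\sum_{k<K}a_k\ge d_K-d_0-\|\tau\|\,\|H_K\|-\kappa^2\sum_{k<K}d_k\|h_k\|^2 .
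\]
\end{lemma}

\begin{proof}
The function $F(H)=d_0\cosh\|H\|$ is smooth, with $F(H_k)=d_k$ and $\nabla F(H_k)=\theta_k$. Its Hessian has eigenvalue $d_0\cosh\|H\|$ in the radial direction and $d_0\sinh(\|H\|)/\|H\|$ in the others, so $\nabla^2F(H)\preceq F(H)I$. On the segment from $H_k$ to $H_{k+1}$ we have $F\le\exp(1/2)\,d_k\le2d_k$. Taylor's theorem gives
\[
d_{k+1}\le d_k+\kappa\ip{h_k}{\theta_k}+\kappa^2d_k\|h_k\|^2 .
\]
Sum over $k<K$, and use $\kappa\sum_{k<K}\ip{h_k}{\tau}=\ip{H_K}{\tau}\le\|\tau\|\,\|H_K\|$.
\end{proof}

To combine these lemmas we need an upper bound on $d_k$. It comes from the nonnegativity of $r_k$, in the same way that nonnegativity of the errors bounds the distance estimate in D-Adaptation. From here on, we assume that the block is long enough for some number $\delta$ to satisfy
\begin{equation}\label{eq:delta}
\frac{q+L}{\lambda}\le\delta\le\frac1{16},\qquad\text{where}\quad q=m+2,\quad L=\log\frac{16\lambda B}{d_0}.
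\end{equation}
In particular, $\lambda\ge32$ and $c\le1/2$.

\begin{lemma}\label{lem:stable}
Assume \eqref{eq:delta}. For every $\tau$ with $\|\tau\|\le3B$,
\[
\frac1{\sqrt T}\sum_{k<T}a_k\ge-4\delta B,\qquad\text{and}\qquad c\,|a_k|\le\frac{5\delta B}{\sqrt T}\quad\text{for all }k<T .
\]
\end{lemma}

\begin{proof}
We prove by induction that $d_K\le4\lambda B$ for all $K\le T$, and obtain the two bounds along the way. The case $K=0$ is clear. Let $1\le K\le T$, and assume that $d_k\le4\lambda B$ for all $k<K$.

For $k<K$, \eqref{eq:dk} gives $\|H_k\|\le L-\log2$. Since $2L/\lambda\le1$, Lemma~\ref{lem:energy} gives $\|h_k\|\le\|S_k\|_F\le\sqrt q$. Hence $\kappa\|h_k\|\le q/\lambda\le1/2$, and so $\|H_K\|\le\|H_{K-1}\|+1/2\le L$. Applying Lemma~\ref{lem:energy} at index $K$, we get $c\sum_{k<K}\|h_k\|^2\le q$. By \eqref{eq:params},
\[
\kappa^2\sum_{k<K}d_k\|h_k\|^2\le4\lambda B\,\frac{\kappa^2q}{c}=4qB .
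\]
Now let $\|\tau\|\le3B$. Lemma~\ref{lem:regret}, divided by $\kappa\sqrt T=\lambda$, yields
\begin{equation}\label{eq:A}
\frac1{\sqrt T}\sum_{k<K}a_k\ge\frac{d_K-d_0-3LB-4qB}{\lambda}\ge\frac{d_K-d_0}{\lambda}-4\delta B .
\end{equation}
For $k<K$ we also have $|a_k|\le\|h_k\|(\|\theta_k\|+\|\tau\|)\le\sqrt q\,(4\lambda+3)B\le5\lambda qB$. Therefore
\begin{equation}\label{eq:B}
c\sqrt T\,|a_k|\le\frac{5qB}{\lambda}\le5\delta B .
\end{equation}

To close the induction, take $\tau=Be_{m+1}$. The last column of $S_0$ is zero, so $z_0=x_0$. Here $\eta=B/\sqrt T$, and \eqref{eq:B} shows that $\eta+ca_k\ge0$ for $k<K$. As $r_k\ge0$, Lemma~\ref{lem:virtual} gives
\[
0\le D^2+B^2-2(1-c)\frac{B}{\sqrt T}\sum_{k<K}a_k .
\]
Since $D\le B$ and $c\le1/2$, it follows that $T^{-1/2}\sum_{k<K}a_k\le2B$. Comparing with \eqref{eq:A},
\[
d_K\le d_0+(2+4\delta)\lambda B\le4\lambda B .
\]
This completes the induction. The lemma now follows from \eqref{eq:A} and \eqref{eq:B} with $K=T$, because $d_T\ge d_0$.
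\end{proof}

We can now prove the approximate form of \eqref{eq:ideal}.

\begin{theorem}\label{thm:block}
Assume \eqref{eq:delta}. Then
\[
R^2\le\rho(V)^2-\rho(V^+)^2+18\,\delta BR .
\]
\end{theorem}

\begin{proof}
Let $t=\min(R,2B)\ge0$, and take
\[
\tau=\bigl(Q^\top(x_0-x_*),\ t\bigr)\in\R^{m+1}.
\]
Then $\|\tau\|\le D+2B\le3B$ and $\eta=t/\sqrt T$. The point $z_0=x_0+QQ^\top(x_*-x_0)$ is the projection of $x_*$ onto $x_0+V$, so $\|z_0-x_*\|=\rho(V)$. The point $z_T=y_T-S_T\tau$ lies in $x_0+V^+$, so $\|z_T-x_*\|\ge\rho(V^+)$. Insert the bounds of Lemma~\ref{lem:stable} into Lemma~\ref{lem:virtual} with $K=T$. Since $r_k\ge0$, we obtain
\begin{equation}\label{eq:block}
\rho(V^+)^2\le\rho(V)^2+t^2-2(t-5\delta B)R+8\delta Bt .
\end{equation}
Suppose that $R>2B$. Then $t=2B$, and the right side of \eqref{eq:block} is at most
\[
B^2+4B^2-4(2-5\delta)B^2+16\delta B^2=(36\delta-3)B^2<0,
\]
which is impossible. Hence $t=R$, and \eqref{eq:block} is the claim.
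\end{proof}

\subsection{Asymptotic analysis}

Let $R_j$ be the value of $R$ in block $j$, and let $n_j=T_1+\dots+T_j$. If the method meets a zero subgradient, all its later outputs have error zero. In that case the sums over $j$ below are restricted to the completed blocks, and the same bounds hold.

Each block raises the dimension by at most two, so $q\le2j$ in block $j$. Put $\Lambda=1+\log(B/d_0)\ge1$. Since $T_j\le2\exp\sqrt j$, in block $j$ we have $q+L\le2j+\log16+\log T_j+\Lambda-1\le7j\Lambda$. The left inequality in \eqref{eq:delta} therefore holds with
\begin{equation}\label{eq:deltaj}
\delta_j=7j\Lambda\exp\bigl(-\sqrt j/10\bigr).
\end{equation}
The block lengths satisfy
\begin{equation}\label{eq:ratio}
\frac{T_{j+1}}{T_j}\le\exp\Bigl(\frac1{2\sqrt j}\Bigr)+\exp\bigl(-\sqrt j\bigr)\le1+\frac2{\sqrt j}.
\end{equation}

\begin{lemma}\label{lem:sum}
Let $i\ge1$, and suppose that $\delta_j\le1/16$ for all $j\ge i$. Then
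\[
\sum_{n\ge n_i}\bigl(f(\hat x_n)-f_*\bigr)^2\le G^2\Bigl(1+\frac2{\sqrt i}\Bigr)\biggl(D+18B\Bigl(\sum_{j\ge i}\delta_j^2\Bigr)^{1/2}\biggr)^2 .
\]
\end{lemma}

\begin{proof}
Fix $J\ge i$, and let $X=(\sum_{j=i}^JR_j^2)^{1/2}$ and $b=18B(\sum_{j\ge i}\delta_j^2)^{1/2}$. Sum Theorem~\ref{thm:block} over blocks $i,\dots,J$. The terms $\rho(V_j)^2$ telescope, and $\rho(V_i)\le D$ whatever happened in the earlier blocks. By Cauchy--Schwarz, $X^2\le D^2+bX$, which implies $X\le D+b$. As $J$ is arbitrary,
\[
\sum_{j\ge i}R_j^2\le(D+b)^2 .
\]
The point $\bar x_j$ is the output for $n_j\le n<n_{j+1}$, which is $T_{j+1}$ steps. By \eqref{eq:jensen}, these steps contribute at most $G^2R_j^2\,T_{j+1}/T_j$ to the sum of squared errors. It remains to apply \eqref{eq:ratio}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asym}]
The sequence \eqref{eq:deltaj} tends to zero and is square-summable. Lemma~\ref{lem:sum} therefore applies for some $i$ and gives a finite bound. Only finitely many terms precede $n_i$.
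\end{proof}

\subsection{Non-asymptotic analysis}

\begin{proof}[Proof of Theorem~\ref{thm:nonasym}]
Here $B=D$ and $N\ge C\Lambda^{11}$. We take $C\ge3=n_1$, so that there is an $i\ge1$ with $n_i\le N<n_{i+1}$. By \eqref{eq:ratio},
\[
N\le(i+1)T_{i+1}\le12\,i\exp\sqrt i,\qquad\text{and hence}\qquad\log N\le5\sqrt i .
\]
For $j\ge i$ this gives $\Lambda\le N^{1/11}\le2j\exp(\sqrt j/11)$. Substituting into \eqref{eq:deltaj},
\[
\delta_j\le14j^2\exp\bigl(-\sqrt j/110\bigr)\le\frac{C_1}{j}
\]
for an absolute constant $C_1$. If $C$ is large enough, then $i\ge(\log N)^2/25\ge16C_1$, so Lemma~\ref{lem:sum} applies. Since $\sum_{j\ge i}j^{-2}\le2/i$,
\[
\sum_{n\ge N}\bigl(f(\hat x_n)-f_*\bigr)^2\le G^2D^2\Bigl(1+\frac2{\sqrt i}\Bigr)\Bigl(1+\frac{18\sqrt2\,C_1}{\sqrt i}\Bigr)^2\le G^2D^2\Bigl(1+\frac{C_2}{\sqrt i}\Bigr)
\]
for an absolute constant $C_2$. Finally, $1/\sqrt i\le5/\log N$, and we take $C\ge5C_2$.
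\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:best}]
The sequence $\varepsilon_n$ is non-increasing, and it is square-summable by Theorem~\ref{thm:asym}. Thus $n\varepsilon_n^2\le2\sum_{i\ge n/2}\varepsilon_i^2\to0$. The claim about the limit inferior holds because $\sum_n1/(n\log n)$ diverges.

For the last claim, let $M=\lceil N^{11/12}\rceil$. If $C'$ is large enough, then $M\le N/2$ and Theorem~\ref{thm:nonasym} applies at $M$. By monotonicity,
\[
(N-M)\,\varepsilon_N^2+\sum_{n\ge N}\varepsilon_n^2\le\sum_{n\ge M}\varepsilon_n^2\le\Bigl(1+\frac C{\log M}\Bigr)G^2D^2 .
\]
Multiply by $N/(N-M)=1+\mathcal O(N^{-1/12})$, and use $\log M\ge\frac{11}{12}\log N$.
\end{proof}

\section{Line Search Variant}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
Let $\Delta_k=f(x_k)-f_*$ and $z_k=p_k+f_*s_k$. Then $z_0=x_0$ and $z_{k+1}=z_k-\Delta_kg_k/\|g_k\|^2$. The difference $z_k-x_k$ is a multiple of $s_k$, so it is orthogonal to $g_k$. Therefore
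\[
\ip{g_k}{z_k-x_*}=\ip{g_k}{x_k-x_*}\ge\Delta_k\ge0 .
\]
Expanding the square gives $\|z_{k+1}-x_*\|^2\le\|z_k-x_*\|^2-\Delta_k^2/\|g_k\|^2$, and summing over $k$ proves the theorem.
\end{proof}

\section{Additional Notes}

\subsection{The lower bound}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Translate so that $x_0=0$. After $n\ge0$ oracle answers, the method produces an output $\hat x_n$ and its next query $w_n$. Choose a unit vector $v_n$ orthogonal to $v_0,\dots,v_{n-1}$, to $w_0,\dots,w_n$, and to $\hat x_0,\dots,\hat x_n$, and put
\[
\ell_n(x)=\beta_n+G\ip{v_n}{x}.
\]
Answer the query with the value $\max_{i\le n}\ell_i(w_n)$ and the vector $Gv_i$, where $i$ is the smallest maximizing index. This defines all the $v_n$. Let $f=\sup_i\ell_i$, which is convex and $G$-Lipschitz.

For $i\ge n$ we have $\ell_i(w_n)=\beta_i\le\beta_n=\ell_n(w_n)$. Every answer is therefore a correct value and subgradient of $f$. For each $x$, Bessel's inequality gives $\ell_i(x)\to0$, so $f\ge0$. Equality holds exactly when $\ip{v_i}{x}\le-\beta_i/G$ for all $i$. The nearest such point to the origin is $-\sum_i\beta_iv_i/G$, which has norm $D$. Thus $f_*=0$, and $f(\hat x_n)\ge\ell_n(\hat x_n)=\beta_n$.
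\end{proof}

\subsection{The example for D-Adaptation}

\begin{proof}[Proof of Proposition~\ref{prop:dadapt}]
In this proof we use the notation of \citet{dadapt}. For $k\ge1$, their method has
\[
x_k=1-\gamma_k\sum_{i<k}d_ig_i,\qquad \gamma_k=\Bigl(\sum_{i<k}g_i^2\Bigr)^{-1/2},\qquad \hat x_n=\frac{\sum_{k\le n}d_kx_k}{\sum_{k\le n}d_k}.
\]
They prove, for both of their options, that the non-decreasing sequence $d_k$ is at most $D=1$. It therefore has a limit $d\ge d_0$.

Let $w_k=x_k/\gamma_k$. Then $g_k=1$ if $w_k\ge0$, and $g_k=-3$ otherwise. Since $0\le\gamma_{k+1}^{-1}-\gamma_k^{-1}\le9/(2\sqrt k)$,
\begin{equation}\label{eq:w}
w_{k+1}=w_k-d\,g_k+o(1).
\end{equation}
Fix $\xi\in(0,d/2)$. Once the error in \eqref{eq:w} is below $\xi$ in absolute value, a nonnegative $w_k$ falls by an amount in $[d-\xi,d+\xi]$, and a negative one rises by an amount in $[3d-\xi,3d+\xi]$. The sequence then enters $[-d-\xi,\,3d+\xi]$ and stays there. So $w_k$ is bounded, and $w_k\ge-d-o(1)$.

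We now take means over $1\le k\le n$ and let $n\to\infty$. Telescoping \eqref{eq:w} shows that the mean of $g_k$ tends to $0$. The fraction of indices with $w_k<0$ thus tends to $1/4$, and the mean of $g_k^2$ tends to $3$. Squaring \eqref{eq:w} and telescoping shows that the mean of $w_kg_k$ tends to $3d/2$. Since $w_k=w_kg_k-4\max(-w_k,0)$,
\[
\liminf_{n\to\infty}\frac1n\sum_{k=1}^nw_k\ge\frac{3d}2-4\cdot\frac d4=\frac d2 .
\]
Summation by parts then gives $\sum_{k=1}^nw_k/\sqrt k\ge(d-o(1))\sqrt n$. Finally, $\gamma_k\sqrt{3k}\to1$, so $d_kx_k=(d\,w_k+o(1))/\sqrt{3k}$, while $\sum_{k\le n}d_k=(d+o(1))n$. Hence
\[
f(\hat x_n)-f_*\ge\hat x_n\ge\frac{d-o(1)}{\sqrt{3n}} .\qedhere
\]
\end{proof}

\end{document}
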